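# OPTIMAL DISTRIBUTION-FREE TAIL BOUNDS AND COMPARISON TESTS FOR MUTUAL NEAREST NEIGHBORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distribution-free tail bounds turn empirical similarity scores into statements about population alignment. Recent work gives such bounds, and p-values based on them, for ordinal and kernel metrics. It also shows that Mutual Nearest Neighbors (MutualNN) with a fixed neighborhood size admits none. We bring MutualNN into this framework with optimal guarantees. For every sample size $N$, neighborhood size $k$, distribution and pair of distances, the score concentrates around the population overlap at scale $\alpha=k/(N-1)$. For $\alpha\le1/20$, it exceeds this overlap by $\varepsilon$ with probability at most $4\exp(-(N-1)\,\mathrm{kl}((2-\varepsilon)\alpha\|2\alpha))$. This exponent is exact for every $\varepsilon\in(0,1)$, and no consistent estimator improves it. We then show that MutualNN with neighborhood sizes $k_N$ admits distribution-free tail bounds if and only if $k_N/N$ has a positive limit. Finally, we derive p-value bounds for independent and paired samples. For small gaps and scales, their exponents are $2$ and $1.6$ times the best that the earlier p-value theorem can yield, and we prove matching lower bounds.

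## 1 INTRODUCTION

Nearest-neighbor overlap is a central tool in the debate on whether neural networks converge to a shared representation (Huh et al., 2024; Gröger et al., 2026; Koepke et al., 2026). It is computed on a finite sample, so a gap between two scores may reflect sampling variability alone.

Anonymous (2026) addresses this problem by treating a score as an estimate of its *population similarity*, the limit of its expectation. Their Corollary 2 gives tail bounds for the Triplet and Quadruplet Similarity Indices (TSI, QSI) and for Centered Kernel Alignment with an RBF kernel (CKA-RBF). Their Theorem 2 converts tail bounds into p-values. For MutualNN with fixed $k$, they use specially designed distances to rule out such bounds, and they exclude the metric from their test.

In this paper, we show that the obstruction lies in holding $k$ fixed as $N$ grows. A score computed with $k$ neighbors among $N$ points estimates the overlap of neighborhoods of probability $k/(N-1)$, with an error that can be controlled without assumptions. Our main contributions are:

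1. **Distribution-Free Tail Bounds:** We bound both tails of MutualNN for every $N$ and $k$, with no condition on dimension, monotonicity or ties (Theorem 1).
2. **The Exact Exponent:** For $\alpha\le1/20$, the worst-case right tail has the exponent of a binomial count with mean $2k$. Euclidean examples attain it, and no consistent estimator does better (Theorem 2).
3. **A Characterization:** We determine all sequences of neighborhood sizes for which tail bounds exist. This extends the earlier impossibility from fixed $k$ to all $k_N=o(N)$, from designed distances to the real line, and from the score to every estimator (Theorem 3).
4. **Sharper P-value Bounds:** Our comparison tests have better exponents, for small gaps, than Theorem 2 of Anonymous (2026) can give with any tail bounds (Theorems 4 and 5).

## 2 Related Work

**Neighborhood Overlap.** The metric appears in Collell & Moens (2018) and was popularized by Huh et al. (2024). Gröger et al. (2026) compute its null baseline $k/(N-1)$. Koepke et al. (2026) observe that cross-modal scores decay at fixed $k$ but are stable at $k=N/100$. Shi et al. (2026) also identify $k/N$ as the relevant scale. For one anchor, they place the number of replaced neighbors between two crossing counts and approximate its conditional expectation. Our Lemma 2 is a relative of their sandwich. Han (2026) identifies the per-anchor overlap at $k=(N-1)/2$ with Blomqvist's coefficient and gives its copula limit. Proportional scaling is therefore an existing idea, and our contribution is its worst-case finite-sample theory.

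**Finite-Sample Guarantees.** The bounds in Anonymous (2026) build on Hoeffding (1963), Cortes et al. (2012) and Soares et al. (2026). For a single anchor, neighborhood overlap is a rank-based estimator of tail dependence. Goix et al. (2015) prove errors of order $k^{-1/2}$ for such estimators, and Bücher et al. (2026) give non-asymptotic linearizations. MutualNN averages $N$ dependent estimators of this kind, in which each point is both an anchor and a candidate neighbor. We handle the average with Hoeffding's convexity argument, adding a term that cancels across anchors so that the exponent suffers no loss.

## 3 Notation and Background

Let $\mathcal D_{XY}$ be a distribution on $\mathcal X\times\mathcal Y$, and let $d_X,d_Y$ be jointly measurable distances. Each pair $(x,y)$ receives an independent label $\xi\sim\mathrm{Unif}(0,1)$, and distance ties are resolved in favor of the smaller label. We write $P$ for the law of $z=(x,y,\xi)$, draw $z_1,\dots,z_N$ i.i.d. from $P$, and set $n=N-1$. The Bernoulli relative entropy is
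$$\mathrm{kl}(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

**Definition 1** (MutualNN (Huh et al., 2024))**.** For $1\le k\le n$, let $T_i$ count the indices $j\ne i$ that are among the $k$ nearest neighbors of $i$ under both $d_X$ and $d_Y$. The score is
$$M=M_{N,k}=\frac1{Nk}\sum_{i=1}^NT_i.$$

**Definition 2** (Population Similarity and Tail Bounds (Soares et al., 2026; Anonymous, 2026))**.** Given neighborhood sizes $(k_N)$, the *population similarity* is $M^*=\lim_N\mathbb E M_{N,k_N}$, when this limit exists. *Distribution-free tail bounds* are functions $u_R,u_L$ such that, for all distributions and distances,
$$\mathbb P(M-M^*\ge\varepsilon)\le u_R(\varepsilon,N),\qquad \mathbb P(M^*-M\ge\varepsilon)\le u_L(\varepsilon,N).$$
They are *non-trivial* if they are non-increasing in both arguments and vanish as $N\to\infty$ for each $\varepsilon>0$.

## 4 Comparing Neighborhood Alignment at the Population Level

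We first identify the quantity that MutualNN estimates and determine how well it does so. We then relate this quantity to Definition 2 and use it to compare representation pairs.

### 4.1 Population Overlap & Tail Bounds

For an anchor $w$ with first coordinate $x_w$, and an independent draw $x'$, define the population rank of $z=(x,y,\xi)$ by
$$U_w(z)=\mathbb P\big(d_X(x_w,x')<d_X(x_w,x)\big)+\xi\,\mathbb P\big(d_X(x_w,x')=d_X(x_w,x)\big).$$
This is the distributional transform, so it is uniform on $[0,1]$ when $z\sim P$ (Rüschendorf, 2009). It is non-decreasing along the neighbor ranking of $w$.

**Definition 3** (Population Overlap)**.** For $\alpha\in(0,1]$, let $A_w=\{z:U_w(z)\le\alpha\}$, and define $B_w$ in the same way from $d_Y$. Both sets have probability $\alpha$. The *local overlap* and the *population overlap at scale $\alpha$* are
$$\lambda(w)=P(A_w\cap B_w)/\alpha,\qquad \mu_\alpha=\mathbb E_{w\sim P}\,\lambda(w).$$

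**Theorem 1** (Distribution-Free Tail Bounds for MutualNN)**.** *Let $\alpha=k/n$ and $0<\varepsilon\le1$. For all $\mathcal D_{XY},d_X,d_Y$, if $\alpha\le1/20$, then*
$$\mathbb P(M-\mu_\alpha\ge\varepsilon)\le4e^{-n\,\mathrm{kl}((2-\varepsilon)\alpha\|2\alpha)}\le4e^{-k\varepsilon^2/4},$$
$$\mathbb P(\mu_\alpha-M\ge\varepsilon)\le4e^{-n\,\mathrm{kl}((2+\varepsilon)\alpha\|2\alpha)}\le4e^{-k\varepsilon^2/(4+2\varepsilon)}.$$
*For every $\alpha\in(0,1]$, each probability is at most $4e^{-k\varepsilon^2/12}$.*

See Appendix C.1 for the proof. The range $\alpha\le1/20$ contains the choice $\alpha\approx1/100$ of Huh et al. (2024) and Koepke et al. (2026).

**Theorem 2** (Exactness of the Exponent)**.** *Let $0<\alpha\le1/20$ and $0<\varepsilon<1$. Take suprema over all distributions on $\mathbb R^d\times\mathbb R^d$, $d\ge1$, with Euclidean distances.*

*(a) If $k=\alpha n$ is an integer, then*
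$$\sup\mathbb P(M-\mu_\alpha\ge\varepsilon)\ge\mathbb P\big(\mathrm{Bin}(N,2\alpha)<(2-\varepsilon)k\big).$$
*Consequently, along such $N$,*
$$\frac1N\log\sup\mathbb P(M-\mu_\alpha\ge\varepsilon)\longrightarrow-\mathrm{kl}((2-\varepsilon)\alpha\|2\alpha).$$

*(b) If an estimator $\hat\mu_N$ converges in probability to $\mu_\alpha$ under each of these distributions, then*
$$\sup\liminf_N\frac1N\log\mathbb P(\hat\mu_N-\mu_\alpha\ge\varepsilon)\ge-\mathrm{kl}((2-\varepsilon)\alpha\|2\alpha),$$
$$\sup\liminf_N\frac1N\log\mathbb P(\mu_\alpha-\hat\mu_N\ge\varepsilon)\ge-\mathrm{kl}(2\alpha\|(2-\varepsilon)\alpha).$$

See Appendix C.2 for the proof. All three relative entropies in Theorems 1 and 2 equal $(1+O(\varepsilon))\,\alpha\varepsilon^2/(4-8\alpha)$. The left-tail exponent is therefore also optimal to leading order.

**The Worst-Case Effective Sample Size Is $k$.** In the extremal example, every anchor takes its neighbors from one set of probability $2\alpha$. This is an extreme form of hubness (Radovanović et al., 2010). The anchors then make almost identical errors, and averaging over them does not help.

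### 4.2 Which Neighborhood Sizes Admit Tail Bounds?

**Theorem 3** (Characterization)**.** *For a sequence $1\le k_N\le N-1$, the following are equivalent:*

1. *$k_N/N$ converges to some $\alpha>0$.*
2. *$M^*$ exists for all distributions and distances.*
3. *$M^*$ always exists and admits non-trivial distribution-free tail bounds.*

*In this case $M^*=\mu_\alpha$. If instead $k_N/N\to0$, let $\mathcal C$ be the set of distributions on $[0,1]^2$ with uniform marginals, with the usual distance on each coordinate. Then:*

*(a) For a Baire-generic member of $\mathcal C$, $\liminf\mathbb EM=0$ and $\limsup\mathbb EM=1$.*

*(b) Over the members for which $M^*$ exists, both $\sup\mathbb P(M-M^*\ge\frac12)$ and $\sup\mathbb P(M^*-M\ge\frac12)$ tend to $1$.*

*(c) Over the same members, every estimator satisfies $\sup\mathbb P(|\hat\mu_N-M^*|\ge\frac12)\ge\frac12$ for every $N$.*

See Appendix C.3 for the proof. Every score $M_{N,k}$ belongs to a sequence satisfying condition 1 with $\alpha=k/n$. Thus Theorem 1 always measures the distance to a population similarity in the sense of Definition 2.

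### 4.3 Statistical Significance of MutualNN Comparisons

Consider two representation pairs with scores $M,M'$ computed using the same $N$ and $k$. Following Anonymous (2026), we fix a margin $t\ge0$ and test
$$H_0:\ \mu_\alpha\le\mu'_\alpha+t\qquad\text{against}\qquad H_1:\ \mu_\alpha>\mu'_\alpha+t.$$
We call the samples *paired* if all four representations are evaluated on the same $N$ i.i.d. inputs.

**Theorem 4** (P-value Bounds for MutualNN)**.** *Let $\alpha=k/n$, let $\Delta\in(t,1]$ be the observed gap, and put $\delta=\Delta-t$. For paired samples and $\alpha\le1/2$,*
$$\mathbb P_{H_0}(M-M'\ge\Delta)\le16\exp\Big(-\frac{k\delta^2}{10+14\alpha+2\delta}\Big).$$
*For independent samples and $\alpha\le1/20$,*
$$\mathbb P_{H_0}(M-M'\ge\Delta)\le16\exp\Big(-\frac{k\delta^2}{8-16\alpha+\delta^2}\Big).$$

A p-value $\hat p_N$, which may use the entire sample, is *valid* if $\mathbb P(\hat p_N\le u)\le u$ for all $u\in[0,1]$ under every null distribution.

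**Theorem 5** (Optimality of the P-value Bounds)**.** *Let $0<\alpha\le1/20$. Let $0<C<10-18\alpha$ for paired samples, or $0<C<8-16\alpha$ for independent samples. There is a margin $t$, equal to $0$ in the independent case, with the following property. For every sufficiently small $\delta>0$, some alternative has $\mu_\alpha-\mu'_\alpha=t+\delta$, and no valid p-values satisfy $\mathbb P(\hat p_N\le e^{-\alpha N\delta^2/C})\to1$ under it.*

See Appendices C.4 and C.5 for the proofs.

**Combining Separate Tail Bounds Loses a Constant Factor.** Both formulas in Theorem 2 of Anonymous (2026) split $\delta$ between the two scores. Each is therefore at least $\min\{u_R(\delta/2,N),u_L(\delta/2,N)\}$. By our Theorem 2, the resulting exponent is asymptotically at most $(1+O(\delta))\,k\delta^2/(16-32\alpha)$, whichever tail bounds are used. For small $\alpha$ and $\delta$, Theorem 4 replaces $16$ by $8$ for independent samples and by $10$ for paired samples. As an illustration, with $N=10^6$ and $k=10^4$, a paired gap of $0.08$ rejects $H_0$ with $t=0$ at the 5% level.

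## 5 Conclusion

MutualNN supports distribution-free comparisons when it is read at the scale $k/(N-1)$ at which it was computed. Its worst-case accuracy is governed by $k$, and at small scales its right-tail exponent is optimal among all consistent estimators. Neighborhoods that occupy a vanishing fraction of the sample have no uniformly estimable limit, even in one dimension.

## APPENDIX

Appendix A discusses limitations, Appendix B collects standard tools, and Appendix C proves Theorems 1 to 5 in order.

## A Limitations

We leave the existing bounds for TSI, QSI and CKA-RBF unchanged, and we report no experiments. The exact exponent is established for the right tail and $\alpha\le1/20$. The left-tail exponent is matched only to leading order in $\varepsilon$. The paired constant is optimal as $\alpha\to0$ among bounds that hold for all margins. For $t=0$ alone, we only locate it between $8-16\alpha$ and $10+14\alpha$. Finally, our bounds are uninformative at $k=10$, where Theorem 2(a) shows that large errors do occur.

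## B Preliminaries and Notation

We write $g(p,s)=\log(1-p+pe^s)-ps$ for the log-moment-generating function of a centered Bernoulli variable. We use the following standard facts (Boucheron et al., 2013, Chapter 2).

- **Bernoulli bounds.** We have $g(p,s)\le p(e^s-1-s)$. The supremum of $s(q-p)-g(p,s)$ is $\mathrm{kl}(q\|p)$, attained at $e^s=\frac{q(1-p)}{p(1-q)}$. Moreover, $\mathrm{kl}(q\|p)\ge(q-p)^2/(2\max\{p,q\})$.
- **Hoeffding's lemma.** If $Z$ is centered and lies in an interval of length $\ell$, then $\log\mathbb Ee^{sZ}\le s^2\ell^2/8$.
- **Bernstein's bound.** If $Z$ is centered, $|Z|\le3$ and $\mathbb EZ^2\le v$, then $\log\mathbb Ee^{sZ}\le vs^2/(2(1-s))$ for $0\le s<1$.

We also use the elementary inequalities
$$e^s-1\le\frac s{1-s/2},\qquad 1-e^{-s}\le\frac s{1+s/2}\qquad(0\le s<2).\tag{1}$$

**Lemma 1** (Change of Measure (Bahadur, 1971))**.** *If $\log(dQ/dP)$ is bounded and $Q^N(E_N)\to1$, then $\liminf\frac1N\log P^N(E_N)\ge-\mathrm{KL}(Q\|P)$.*

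*Proof.* Fix $r>\mathrm{KL}(Q\|P)$, and let $F_N$ be the event that the log-likelihood ratio of the sample is at most $Nr$. The law of large numbers gives $Q^N(F_N)\to1$. Hence $P^N(E_N)\ge e^{-Nr}Q^N(E_N\cap F_N)=e^{-Nr}(1-o(1))$. □

## C Proofs

### C.1 Distribution-Free Tail Bounds for MutualNN

Write $\alpha=k/n$, $\mu=\mu_\alpha$ and $\lambda_i=\lambda(z_i)$. To an anchor $w$ we attach four sets and signs:

| $r$ | Set $G_r$ | Sign $\eta_r$ | Probability $p_r$ |
|---|---|---|---|
| 1 | $A_w\cap B_w$ | $+1$ | $\alpha\lambda(w)$ |
| 2 | $A_w\setminus B_w$ | $-1$ | $\alpha(1-\lambda(w))$ |
| 3 | $B_w\setminus A_w$ | $-1$ | $\alpha(1-\lambda(w))$ |
| 4 | $A_w\cup B_w$ | $-1$ | $\alpha(2-\lambda(w))$ |

**Lemma 2** (Four Counts)**.** *For the anchor $w=z_i$, let $S_r=\eta_r\sum_{j\ne i}(\mathbb I[z_j\in G_r]-p_r)$. Then*
$$\min_rS_r\le T_i-k\lambda_i\le\max_rS_r.$$

*Proof.* Let $\#G$ count the $j\ne i$ with $z_j\in G$. The points in $A_w$ form an initial segment of the $d_X$-ranking. The $k$ nearest neighbors are thus obtained from them by adding $(k-\#A_w)_+$ points or removing $(\#A_w-k)_+$ points. The same holds for $B_w$. Each addition raises the size of the intersection by $0$ or $1$, and each removal lowers it by $0$ or $1$. So $T_i$ lies between the smallest and largest of
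$$\#(A_w\cap B_w)+a(k-\#A_w)+b(k-\#B_w),\qquad a,b\in\{0,1\}.$$
Since $k=\alpha n$, these four numbers are $k\lambda_i+S_r$ for $r=1,\dots,4$. □

For real $s$ and $c$, define
$$R_i=s(T_i-k\lambda_i)+ck\lambda_i+\alpha\sum_{j\ne i}\big((s-c)\lambda_j-s\mu\big).\tag{2}$$
Each $\lambda_j$ occurs in $n$ of the sums, and $\alpha n=k$. Therefore $\frac1N\sum_iR_i=sk(M-\mu)$ for every $c$. Jensen's inequality and exchangeability give
$$\mathbb Ee^{sk(M-\mu)}\le\mathbb Ee^{R_1}.\tag{3}$$
An anchor with large local overlap has a less variable union count. The parameter $c$ uses this slack to absorb the fluctuations of the $\lambda_j$.

**Lemma 3** (Binomial Domination)**.** *If $\alpha\le1/20$ and $|s|\le3/4$, then $\mathbb Ee^{sk(M-\mu)}\le4e^{ng(2\alpha,-s)}$.*

*Proof.* By (3), it suffices to bound $\mathbb E[e^{R_1}\mid z_1=w]$ for every $w$. Put $u=\alpha(s-c)$. Let $\mathbb E_r$ denote expectation over $z$ under the measure with $P$-density
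$$\frac{\exp(\eta_rs\,\mathbb I[z\in G_r])}{1-p_r+p_re^{\eta_rs}}.$$
Lemma 2 and the independence of $z_2,\dots,z_N$ give $\mathbb E[e^{R_1}\mid z_1=w]\le\sum_{r=1}^4e^{nL_r}$, where
$$L_r=g(p_r,\eta_rs)+c\alpha\lambda_1+H_r,\qquad H_r=\log\mathbb E_re^{u\lambda(z)}-s\alpha\mu.$$
Since $\lambda(z)\in[0,1]$, convexity yields
$$H_r\le(e^u-1)\,\mathbb E_r\lambda(z)-s\alpha\mu.\tag{4}$$

**Positive $s$.** Take $c=s^2/8$, so that $u>0$. Put $\rho=1-e^{-s}$ and $q=2/(2+s)\in[8/11,1]$. By (1), $\rho\le sq$ and
$$e^u-1\le\alpha s\,\frac{1-s/8}{1-s/40}\le\alpha s(1-s/10).\tag{5}$$

*The terms $r\ge2$.* As $p_r\le1/10$, the density of $\mathbb E_r$ is at most $1/(1-s/10)$. Then (4) and (5) give $H_r\le0$. For $0\le p\le1/10$,
$$\partial_pg(p,-s)=s-\frac1{1/\rho-p}\ge s-\frac1{1/s+2/5}=\frac{2s^2}{5+2s}\ge c.$$
Because $2\alpha-p_r\ge\alpha\lambda_1$, it follows that $L_r\le g(2\alpha,-s)$.

*The term $r=1$.* The density is at most $1+(e^s-1)\mathbb I[z\in G_1]$, so $\mathbb E_1\lambda(z)\le\mu+\alpha\lambda_1(e^s-1)$. Hence $H_1\le\alpha^2s\lambda_1(e^s-1)$. With $b=(e^s-1)(1+s/20)>s$, we obtain
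$$L_1\le\alpha\lambda_1(b-s+c).\tag{6}$$
We can also bypass Lemma 2. Using $T_1\le k$ in (2), together with (5) and the version of (4) under $P$, gives
$$\tfrac1n\log\mathbb E[e^{R_1}\mid z_1=w]\le\alpha\big(s-(s-c)\lambda_1\big).\tag{7}$$
The right side of (6) increases with $\lambda_1$, and that of (7) decreases. At $\lambda_1=s/b$ both equal $\alpha V$, where $V=s-s(s-c)/b$. We use (6) when $\lambda_1\le s/b$ and (7) otherwise. It remains to show that $\alpha V\le g(2\alpha,-s)$.

By (1), $s/(e^s-1)\ge1-s/2$. Also $(1-s/8)/(1+s/20)\ge1-7s/40$ and $1-s/2\le q$. Thus
$$V\le s\big[1-(1-s/2)(1-7s/40)\big]\le s^2\Big(\frac12+\frac{7q}{40}\Big).$$
Next, apply $\log(1-x)\ge-x-x^2/(2(1-x))$ at $x=2\alpha\rho\le1/10$:
$$\frac{g(2\alpha,-s)}\alpha\ge2(s-\rho)-\frac{\rho^2}9\ge s^2\Big(q-\frac{q^2}9\Big)\ge\frac{8q}9s^2.$$
The claim follows from $\big(\frac89-\frac7{40}\big)\frac8{11}=\frac{257}{495}>\frac12$.

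**Negative $s$.** Write $s=-\tau$ and take $c=\tau^2/5$. Put $\gamma=e^\tau-1$ and $\omega=1-e^u$. Since $\tau\le3/4$, we have $\tau+\tau^2/2\le\gamma\le3\tau/2$ and $\omega\le|u|\le1.15\,\alpha\tau$. Furthermore,
$$\omega\ge|u|-\frac{u^2}2\ge\alpha\tau\Big(1+\frac\tau5-\frac{1.15^2\,\tau}{40}\Big)\ge\alpha\tau\Big(1+\frac\gamma{10}\Big).$$
Inequality (4) now reads $H_r\le\alpha\tau\mu-\omega\,\mathbb E_r\lambda(z)$.

*The terms $r\ge2$.* The density is at least $1/(1+\gamma/10)$, so $H_r\le0$. For $0\le p\le1/10$,
$$\partial_pg(p,\tau)=\frac{\gamma-\tau-p\tau\gamma}{1+p\gamma}\ge\frac{0.35\,\tau^2}{1.12}\ge c.$$
As before, $L_r\le g(2\alpha,\tau)$.

*The term $r=1$.* The density is at least $1-\tau\mathbb I[z\in G_1]$, so $\mathbb E_1\lambda(z)\ge\mu-\alpha\tau$. This gives $H_1\le\omega\alpha\tau\le0.06\,\alpha\tau^2$. Since $g(p_1,-\tau)\le\alpha\tau^2/2$, we get $L_1\le0.76\,\alpha\tau^2$.

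For $0\le v\le\tau$, we have $\partial_v^2g(2\alpha,v)=\pi_v(1-\pi_v)$, where $\pi_v=2\alpha e^v/(1-2\alpha+2\alpha e^v)\in[2\alpha,1/2]$. Both $g(2\alpha,\cdot)$ and its derivative vanish at $0$, so
$$g(2\alpha,\tau)\ge\alpha(1-2\alpha)\tau^2\ge0.9\,\alpha\tau^2\ge L_1.\qquad\square$$

*Proof of Theorem 1.* Suppose $\alpha\le1/20$. For $0<s\le3/4$, Markov's inequality and Lemma 3 bound the right tail by $4\exp(-n[s\alpha\varepsilon-g(2\alpha,-s)])$. The bracket equals $\mathrm{kl}((2-\varepsilon)\alpha\|2\alpha)$ at the admissible value
$$e^s=\frac{2(1-(2-\varepsilon)\alpha)}{(2-\varepsilon)(1-2\alpha)}\le\frac{19}9<e^{3/4}.$$
The left tail is at most $4\exp(-n[\tau\alpha\varepsilon-g(2\alpha,\tau)])$. Here the bracket equals $\mathrm{kl}((2+\varepsilon)\alpha\|2\alpha)$ at
$$e^\tau=\frac{(2+\varepsilon)(1-2\alpha)}{2(1-(2+\varepsilon)\alpha)}\le\frac{27}{17}<e^{3/4}.$$
The simplified bounds follow from the lower bound on $\mathrm{kl}$ in Appendix B.

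For $\alpha>1/20$, take $c=0$. Given $z_1$, Lemma 2 bounds $R_1$ by the maximum of four sums of $n$ centered i.i.d. terms. Each term lies in an interval of length $|s|(1+\alpha)$. By (3) and Hoeffding's lemma, $\mathbb Ee^{sk(M-\mu)}\le4e^{ns^2(1+\alpha)^2/8}$. Each tail is therefore at most $4\exp(-2\alpha k\varepsilon^2/(1+\alpha)^2)$. Finally, $2\alpha/(1+\alpha)^2>1/12$ on $[1/20,1]$. □

### C.2 Exactness of the Exponent

**Common-Ranking Models.** Let $v$ have a density on $[0,1]$, and let $a,b:[0,1]\to[1,2]$ be measurable with $a(v)$ and $b(v)$ atomless. Set $x=y=v$. For $v\ne v'$, define
$$d_X(v,v')=a(v)+a(v'),\qquad d_Y(v,v')=b(v)+b(v').$$
These are metrics, since all nonzero distances lie in $[2,4]$. Every anchor ranks the other points by $a$ and by $b$. Hence $\mu_\alpha=P(A\cap B)/\alpha$, where $A$ and $B$ are the sublevel sets of $a$ and $b$ with probability $\alpha$.

**Euclidean Version.** Draw $J$ uniformly from $\{1,\dots,d\}$, independently of $v$, and set $x=\sqrt{a(v)}\,e_J$ and $y=\sqrt{b(v)}\,e_J$. For points with different values of $J$, the squared Euclidean distances are the distances above. The two models therefore have the same score with probability at least $1-N^2/d$.

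Outside the set of probability $1/d$ that shares the anchor's value of $J$, the set $A_w$ agrees with a sublevel set of $a$. That sublevel set has probability within $1/d$ of $\alpha$, so $P(A_w\triangle A)\le2/d$. The same holds for $B_w$. The two population overlaps thus differ by at most $4/(\alpha d)$.

**The Extremal Family.** Let $a(v)=1+v$. Let $b(v)=3/2-v$ for $v<1/2$, and $b(v)=1+v$ otherwise. Let $P_p$ give mass $p$ to $[0,1/2)$ and be uniform on each half of $[0,1]$. Both rankings begin with $[0,1/2)$, but they traverse it in opposite directions. Therefore
$$\mu_\alpha(P_p)=2-p/\alpha\quad(\alpha\le p\le2\alpha),\qquad\mathrm{KL}(P_q\|P_p)=\mathrm{kl}(q\|p).\tag{8}$$

*Proof of Theorem 2(a).* Under $P_{2\alpha}$ we have $\mu_\alpha=0$. Let $W\sim\mathrm{Bin}(N,2\alpha)$ count the sample points in $[0,1/2)$, and let $W_i\le W$ count those other than $i$. If $W_i\le k$, then $T_i=k$. Otherwise, both neighbor sets lie among these $W_i$ points, so $T_i\ge2k-W_i$. Hence $M\ge\min\{1,2-W/k\}$.

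Since $W$ is an integer, on $\{W<(2-\varepsilon)k\}$ the score exceeds $\varepsilon$ by at least a fixed positive amount. Passing to the Euclidean version and letting $d\to\infty$ proves the inequality. The limit follows from Theorem 1 and Cramér's theorem for the binomial distribution. □

*Proof of Theorem 2(b).* Fix $\varepsilon'\in(\varepsilon,1)$. Let $P$ and $Q$ be the Euclidean versions of $P_{2\alpha}$ and $P_{(2-\varepsilon')\alpha}$, with $d$ so large that $\mu_\alpha(Q)-\mu_\alpha(P)>\varepsilon$. Consistency gives $Q^N(\hat\mu_N\ge\mu_\alpha(P)+\varepsilon)\to1$. Apply Lemma 1 and (8), and let $\varepsilon'\downarrow\varepsilon$. Exchanging $P$ and $Q$ gives the left tail. □

### C.3 Characterization of Neighborhood Sizes

Suppose first that $k=k_N=o(N)$. Equip $\mathcal C$ with the weak topology, in which it is compact and metrizable. For $D\in\mathcal C$, write $m_N(D)=\mathbb E_DM$. The score is bounded and locally constant outside the set of samples with distance ties. That set is null under every $D^N$, so $m_N$ is continuous. We use two dense families.

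**Bounded Densities Have $M^*=0$.** Suppose $D$ has density at most $K$, and $k\le N-2$. Condition on all points except $z_2$. Point $2$ is a neighbor of point $1$ in both spaces exactly when $(x_2,y_2)\in I\times I'$. Here $I,I'\subseteq[0,1]$ are the balls around $x_1,y_1$ that reach the $k$th nearest of the other $N-2$ points.

Each of $|I|,|I'|$ has the $\mathrm{Beta}(k,N-1-k)$ law, whose second moment is $k(k+1)/(nN)$. By Cauchy–Schwarz,
$$m_N(D)\le\frac nk\,K\,\mathbb E\big[|I||I'|\big]\le\frac{K(k+1)}N\to0.$$

**Interval Exchanges Have $M^*=1$.** Suppose $y=f(x)$, where $f$ rearranges $L$ subintervals of $[0,1]$ by translations. If $x_1$ is farther than $\rho$ from their endpoints, then $f$ maps the $\rho$-ball around $x_1$ isometrically onto the $\rho$-ball around $y_1$. With probability tending to one, this ball contains at least $k$ other points, and then $T_1=k$. Thus $\liminf m_N\ge1-2L\rho$ for every $\rho>0$.

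**Both Families Are Dense.** This is classical (Mikusiński et al., 1992). Let $c_{ab}$ be the masses that $D$ gives to the cells of the $L\times L$ grid. Spreading each mass uniformly over its cell gives a bounded density in $\mathcal C$. Alternatively, split the $a$th horizontal interval into pieces of lengths $(c_{ab})_b$ and the $b$th vertical interval into pieces of lengths $(c_{ab})_a$. Translating corresponding pieces onto each other gives an interval exchange. Both constructions preserve the cell masses, so both converge to $D$ as $L\to\infty$.

*Proof of (a).* For every $L$, the sets $\bigcup_{N\ge L}\{m_N<1/L\}$ and $\bigcup_{N\ge L}\{m_N>1-1/L\}$ are open and dense. By Baire's theorem, their intersection over all $L$ is a dense $G_\delta$. Its members have the stated property. □

*Proof of (b).* Fix $N$. The distribution with $y=x$ has $m_N=1$. Approximating it by bounded densities gives $\sup\mathbb P(M-M^*\ge\frac12)=1$. For independent coordinates, the two neighbor sets are independent uniform $k$-subsets, so $m_N=k/n$. Approximating by interval exchanges and applying Markov's inequality gives $\sup\mathbb P(M^*-M\ge\frac12)\ge1-2k/n\to1$. □

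*Proof of (c).* Choose $f$ at random by uniformly permuting $L$ equal intervals and applying an independent uniform cyclic shift inside each. Every such $f$ is an interval exchange. Conditional on the $x_i$ occupying distinct intervals, the sample has the law of an independent-coordinate sample conditioned on distinct intervals in both coordinates. The unconditioned laws are therefore within $2N^2/L$ in total variation. Letting $L\to\infty$,
$$\mathbb P_{\mathrm{indep}}(\hat\mu_N\ge\tfrac12)+\sup_f\mathbb P_f(\hat\mu_N<\tfrac12)\ge1.$$
The population similarities are $0$ and $1$ respectively, which proves (c). □

*Proof of the equivalences.* Condition 3 implies condition 2. Under condition 2, independent uniform coordinates show that $k_N/n$ converges, and (a) excludes the limit $0$. This gives condition 1.

Now assume condition 1. For $\beta<\beta'$, the neighborhoods in Definition 3 are nested, so
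$$0\le\beta'\mu_{\beta'}-\beta\mu_\beta\le2(\beta'-\beta).$$
As $\mu_\beta\in[0,1]$, this implies $|\mu_{\beta'}-\mu_\beta|\le2(\beta'-\beta)/\beta'$. With $\alpha_N=k_N/(N-1)$, we obtain
$$|\mu_{\alpha_N}-\mu_\alpha|\le r_N:=2|\alpha_N-\alpha|/\alpha\to0.$$
By Theorem 1, both tails of $M-\mu_\alpha$ are at most
$$u(\varepsilon,N)=\sup_{L\ge N}\min\big\{1,\,4e^{-k_L(\varepsilon-r_L)_+^2/12}\big\}.$$
This bound is non-trivial because $k_N\to\infty$. Since $M$ is bounded, it also gives $\mathbb EM\to\mu_\alpha$. □

### C.4 P-value Bounds for MutualNN

*Proof of Theorem 4.* Let $Z=(M-\mu_\alpha)-(M'-\mu'_\alpha)$. Under $H_0$, the event $M-M'\ge\Delta$ implies $Z\ge\delta$.

**Paired Samples.** Let $z_i$ now record all four representations and the tie-breaking labels, and put $h=\lambda-\lambda'\in[-1,1]$. By (2) with $s=1$ and $c=0$, the variable $kZ$ is the average over $i$ of
$$(T_i-k\lambda_i)-(T'_i-k\lambda'_i)+\alpha\sum_{j\ne i}(h(z_j)-\mathbb Eh).$$
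Given $z_i$, Lemma 2 bounds this by the largest of sixteen sums $\sum_{j\ne i}(\varphi(z_j)-\mathbb E\varphi)$, where
$$\varphi=f+\alpha h,\qquad f=\eta_r\mathbb I_{G_r}-\eta_{r'}\mathbb I_{G'_{r'}}.$$

If $\eta_r=\eta_{r'}$, then $f\in\{-1,0,1\}$ and $\mathbb Ef^2=\mathbb E|f|\le4\alpha$. Otherwise, one of the two sets is an intersection and has probability at most $\alpha$. In that case $\mathbb E|f|\le3\alpha$ and $\mathbb Ef^2\le\alpha+2\alpha+2\alpha=5\alpha$. In both cases $f$ lies in an interval of length $2$. For $\alpha\le1/2$, it follows that
$$\mathbb E\varphi^2\le\mathbb Ef^2+2\alpha\mathbb E|f|+\alpha^2\le\alpha(5+7\alpha),\qquad|\varphi-\mathbb E\varphi|\le2+2\alpha\le3.$$
Jensen's inequality over the anchors and Bernstein's bound give, for $0\le s<1$,
$$\mathbb Ee^{skZ}\le16\exp\Big(\frac{k(5+7\alpha)s^2}{2(1-s)}\Big).$$
Markov's inequality at $s=\delta/(5+7\alpha+\delta)$ proves the first bound.

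**Independent Samples.** Put $v=2-4\alpha\in[1.8,2]$ and $s=\delta/(2v)\le0.28$. Then
$$g(2\alpha,s)+g(2\alpha,-s)=\log\big(1+2\alpha v(\cosh s-1)\big)\le\alpha v(s^2+s^4/10).$$
Applying Lemma 3 to each sample yields
$$\mathbb P(Z\ge\delta)\le16\exp\Big(-\frac{k\delta^2}{4v}\Big(1-\frac{s^2}{10}\Big)\Big).$$
We have $s^2/10\le\delta^2/100$ and $(1-\delta^2/100)(4v+\delta^2)\ge4v$. Since $4v=8-16\alpha$, the second bound follows. □

### C.5 Optimality of the P-value Bounds

*Proof of Theorem 5.* Let $P$ and $Q$ be null and alternative laws for one observation from each representation pair, with bounded log-likelihood ratio. Suppose valid p-values satisfy $Q^N(\hat p_N\le e^{-\alpha N\delta^2/C})\to1$. Validity and Lemma 1 then give $\alpha\delta^2/C\le\mathrm{KL}(Q\|P)$. We construct common-ranking models that violate this inequality for all small $\delta$.

**Independent Samples.** Put $p=(2-\delta/2)\alpha$, and take $P=P_p\otimes P_p$ and $Q=P_{(2-\delta)\alpha}\otimes P_{2\alpha}$. By (8), the population gaps are $0$ and $\delta$. As $\delta\to0$,
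$$\mathrm{KL}(Q\|P)=(1+o(1))\,\frac{2(\alpha\delta/2)^2}{2\cdot2\alpha(1-2\alpha)}=(1+o(1))\,\frac{\alpha\delta^2}{8-16\alpha}.$$

**Paired Samples.** Let $I_1,\dots,I_4$ be the consecutive quarters of $[0,1]$, carrying uniformly spread masses $m_1,\dots,m_4$. For the first representation pair, let $a$ order the quarters as $I_1,I_3,I_4,I_2$, and let $b$ order them as $I_1,I_4,I_3,I_2$. For the second pair, use the two rankings of the extremal family in Appendix C.2.

Whenever $m_1\le\alpha\le m_1+m_2\le2\alpha$ and $m_3,m_4\ge\alpha$, we have $\mu_\alpha=m_1/\alpha$ and $\mu'_\alpha=2-(m_1+m_2)/\alpha$. Thus
$$\mu_\alpha-\mu'_\alpha=\frac{\mathbb Ef}\alpha-2,\qquad f=2\,\mathbb I_{I_1}+\mathbb I_{I_2}.$$

Choose $\theta\in(2/3,1)$ with $10\theta-18\theta^2\alpha>C$. Let $P$ have $m_1=m_2=\theta\alpha$ and $m_3=m_4$. Its population gap is $t:=3\theta-2>0$, and $\sigma^2:=\mathrm{Var}_Pf=5\theta\alpha-9\theta^2\alpha^2$. Define
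$$\frac{dQ}{dP}=1+\frac{\alpha\delta}{\sigma^2}(f-\mathbb E_Pf).$$
The constraints on the masses hold strictly under $P$, so they also hold under $Q$ for small $\delta$. The population gap under $Q$ is then $t+\delta$, and
$$\mathrm{KL}(Q\|P)=(1+o(1))\,\frac{\alpha^2\delta^2}{2\sigma^2}=(1+o(1))\,\frac{\alpha\delta^2}{10\theta-18\theta^2\alpha}.$$

In both cases $\mathrm{KL}(Q\|P)<\alpha\delta^2/C$ for all sufficiently small $\delta$. □
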